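# Exact Control of Underdamped Systems in Superquadratic Traps: Existence and Minimal Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control of an underdamped Brownian particle presupposes that a potential depending only on position and time can steer one Maxwell–Boltzmann state exactly onto another. We decide when this is possible, in every dimension, for smooth traps that behave at infinity like positive homogeneous functions of degree greater than two. A protocol exists if and only if the degree of the initial trap is at least that of the final one. It can be chosen smooth and confining, with finite Kullback–Leibler cost and finite mean entropy production.

We also find an explicit time $T_*$, given by a ratio of phase-space volumes, below which the transition is impossible even approximately. If the traps have different degrees, or proportional leading terms, every duration greater than $T_*$ is attained exactly. This determines the speed limit for all confining polynomials of degree at least four on the line, including the quartic model of Landauer's erasure.

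## 1 Introduction

In 1931 Schrödinger asked for the most likely evolution of a diffusing cloud whose distribution is observed at two instants [1]. Stochastic thermodynamics has turned his question into a design problem: to find the time-dependent potential that carries a small system between two equilibria, in a given time, at least cost. For overdamped motion feasibility is rarely in doubt. One prescribes a path of densities and reads the force off the continuity equation.

With inertia this recipe fails, because the state lives in phase space while the potential depends only on position. Sanders, Baldovin and Muratore-Ginanneschi [2] studied the resulting control problem for two costs, the Kullback–Leibler divergence and the mean entropy production. They treated the stationarity equations exactly for Gaussian states and perturbatively in general. The existence of admissible controls is a working hypothesis of their analysis. Later work with Lucente [3] sets controllability aside by replacing the terminal constraint with a penalty. There is reason for caution: the control is a function of $d+1$ variables, and it must match a function of $2d$ variables.

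Published constructions allow momentum-dependent driving [4], give approximate transitions [5], or keep the momentum conditionally Gaussian [6]. In the last case the position density is only translated and dilated. For harmonic traps, [6] also observes that compression protocols break down at durations comparable to the Stokes time. Without a bath, Kazandjian, Pozzoli and Sigalotti [7] proved approximate controllability between rearrangements of a density. An approximation in $L^r$ does not settle the exact problem. Mass thrown far into the tails, however little, may be impossible to recover in the remaining time.

Our main results are the following.

**I.** Every transition between Maxwell–Boltzmann states takes at least an explicit time $T_*$ (Proposition 1). This time can be infinite: no protocol of finite duration turns a harmonic equilibrium into a quartic one.

**II.** For superquadratic, asymptotically homogeneous traps in any dimension, exact transitions exist if and only if the initial degree is at least the final one. They can be realized by smooth confining potentials for which both costs of [2] are finite (Theorem 2).

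**III.** For such traps, if the degrees differ or the leading terms are proportional, every duration $T>T_*$ is attained (Theorem 2).

The proof borrows several ideas. Phase-space rearrangement bounds go back to Gardner [8], and majorization plays a related role in time-optimal quantum cooling [9]. Permutations of cells, and the use of a non-Hamiltonian symmetry to reverse the drift, appear in [7]. We select momenta by the phase displacement mechanism of accelerator physics [10] and by quasilinear diffusion [11]. We reach the target through a time iteration in the manner of Lebeau and Robbiano [12], with controls that act at second order [13]. The main work is to make these mechanisms quantitative while controlling the tails.

Section 2 introduces the model and proves the lower bound. Section 3 states the theorem and outlines its proof, which occupies Sections 4–6. Section 7 lists what remains open. Three lemmas are proved in the Appendices.

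## 2 Underdamped control model

We use units in which the mass, the temperature and the Stokes time equal one. The state $Z_t=(q_t,p_t)\in\mathbb R^{2d}$ obeys

$$dq_t=p_t\,dt,\qquad dp_t=-\big(p_t+\nabla U_t(q_t)\big)dt+\sqrt2\,dw_t. \tag{1}$$

This is the model of [2] with purely mechanical coupling ($g=0$ there). The end states are $\mu_\iota\propto e^{-|p|^2/2-U_\iota}$ and $\mu_{\rm f}\propto e^{-|p|^2/2-U_{\rm f}}$.

A *protocol* is a potential $U_t(q)$ in $C^\infty([0,T]\times\mathbb R^d)$. It is *admissible* if the solution with initial law $\mu_\iota$ does not explode and has law $\mu_{\rm f}$ at time $T$.

Write $\langle q\rangle=(1+|q|^2)^{1/2}$. A smooth function $U$ is a *trap of degree $m$* if:

- each of its derivatives is $O(\langle q\rangle^m)$;
- as $R\to\infty$, $R^{-m}U(R\,\cdot)$ converges in $C^1_{\rm loc}$ to a function $U^\infty$ that is positive away from the origin.

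Every polynomial with positive definite leading form is a trap. For any trap, $U\sim U^\infty$ and $q\cdot\nabla U\sim mU^\infty$ at infinity.

### 2.1 Thermodynamic cost functionals

Given a reference potential $U_\star$, the two costs of [2] are

$$\mathrm{KL}=\frac14\,\mathbb E\int_0^T|\nabla U_t-\nabla U_\star|^2(q_t)\,dt,\qquad \mathrm{EP}=\Delta S+\mathbb E\int_0^T\big(|p_t|^2-d\big)dt,$$

where $\Delta S$ is the Gibbs–Shannon entropy difference of the end states.

### 2.2 A bound on the duration

For a density $f$ let $\mathcal M_f(v)=\sup\{\int_Af:\ |A|\le v\}$. Let $\mathcal V_\iota$ and $\mathcal V_{\rm f}$ be the inverse functions of $\mathcal M_{\mu_\iota}$ and $\mathcal M_{\mu_{\rm f}}$. Thus $\mathcal V(x)$ is the volume inside the energy shell that encloses probability $x$. Set

$$T_*=\max\left\{0,\ \frac1d\sup_{0<x<1}\ln\frac{\mathcal V_\iota(x)}{\mathcal V_{\rm f}(x)}\right\}. \tag{2}$$

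**Proposition 1.** *Every admissible protocol has $T\ge T_*$. If $T<T_*$, the total variation distance between the final law and $\mu_{\rm f}$ has a positive lower bound that holds for all non-exploding protocols.*

*Proof.* Fix the noise path. Then $(q,p-\sqrt2w)$ solves an ordinary differential equation whose vector field has divergence $-d$. Its time-$T$ map is injective on its domain and multiplies volumes by $e^{-dT}$. The preimage of a set $A$ therefore has volume at most $e^{dT}|A|$. Averaging over the noise gives

$$\mathcal M_{f_T}(v)\le\mathcal M_{f_0}(e^{dT}v),\qquad \|f_T\|_\infty\le e^{dT}\|f_0\|_\infty. \tag{3}$$

If $T<T_*$, then $\mathcal M_{\mu_{\rm f}}(v)-\mathcal M_{\mu_\iota}(e^{dT}v)>0$ for some $v$. This number bounds the distance from below. ∎

For a trap of degree $m$, $\mathcal V(x)\sim x/\max\mu$ as $x\to0$. The probability of an energy above $E$ is $e^{-E(1+o(1))}$, so scaling gives

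$$\mathcal V(x)\sim\big|\{\tfrac12|p|^2+U^\infty\le1\}\big|\,\Big(\ln\frac1{1-x}\Big)^{d/2+d/m}\qquad(x\to1). \tag{4}$$

Hence $T_*$ is finite exactly when $m_\iota\ge m_{\rm f}$.

## 3 Results

If $m_\iota\ne m_{\rm f}$, put $T^*=T_*$. If both degrees equal $m$, put

$$T^*=\max\Big\{T_*,\ \frac1m\ln\max_{|q|=1}\frac{U_{\rm f}^\infty(q)}{U_\iota^\infty(q)}\Big\}.$$

**Theorem 2.** *Let $d\ge1$, and let $U_\iota,U_{\rm f}$ be traps of degrees $m_\iota,m_{\rm f}>2$.*

1. *If $m_\iota<m_{\rm f}$, there is no admissible protocol of any duration.*
2. *If $m_\iota\ge m_{\rm f}$, then $T^*<\infty$ and there is an admissible protocol of every duration $T>T^*$. It equals $U_\iota$ near $t=0$ and $U_{\rm f}$ near $t=T$. It satisfies $U_t(q)\ge c|q|^{m_{\rm f}}-C$ with $c>0$, and*
$$\mathbb E\int_0^T\big(|\nabla U_t(q_t)|^2+|Z_t|^j\big)dt<\infty\quad\text{for every }j\ge0. \tag{5}$$
*In particular EP is finite, and so is KL whenever $\nabla U_\star$ grows at most polynomially.*
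3. *If $m_\iota>m_{\rm f}$, or if $U_\iota^\infty$ and $U_{\rm f}^\infty$ are proportional, the infimum of the admissible durations is $T_*$.*

Part 1 follows from Section 2.2. Part 3 follows from part 2, since (4) gives $T^*=T_*$ for proportional leading terms.

Part 3 covers the Landauer potentials $(q^2-1)^2$ and $(q-1)^4$ of [2], in either order. The nonnegative time $T_*$ is always at least $d^{-1}\ln(\max\mu_{\rm f}/\max\mu_\iota)$. For a pure compression $U_{\rm f}(q)=U_\iota(rq)$ with $r>1$, it equals $\ln r$.

The protocol in part 2 has three phases. Only the first takes appreciable time.

- **Compression.** A dilation of the trap contracts phase space at nearly the rate allowed by (3). The result is more concentrated than the target and has thinner tails.
- **Rearrangement.** Short pulses produce a state close to the target below a large energy $E$, and keep the tails thin.
- **Exact arrival.** We alternate two steps with $E\to\infty$. One fills the next energy layer, using potentials located at large $|q|$. The other reduces the remaining error, using weak waves.

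From now on $U=U_{\rm f}$, $m=m_{\rm f}$, $\mu=\mu_{\rm f}$ and $H=|p|^2/2+U$. We add constants so that both traps are at least one. The letters $c,C,N$ denote positive constants that may change from line to line.

## 4 Dynamics in a dilating frame

Let $\lambda(t),\nu(t)>0$, and set

$$q=\lambda\hat q,\qquad p=\dot\lambda\hat q+\nu\hat p,\qquad U_t(q)=\nu^2V_t(q/\lambda)-\frac{\ddot\lambda+\dot\lambda}{2\lambda}|q|^2 .$$

Then (1) becomes

$$d\hat q=\frac\nu\lambda\hat p\,dt,\qquad d\hat p=-\frac\nu\lambda\nabla V_t\,dt-\Big(1+\frac{d}{dt}\ln\lambda\nu\Big)\hat p\,dt+\frac{\sqrt2}\nu\,dw. \tag{6}$$

### 4.1 Compression

If $V_t=U_\iota$ and $\frac d{dt}\ln\lambda\nu=\nu^{-2}-1$, then $\mu_\iota$ is stationary for (6). These are solutions of the type considered in [6].

Fix $T^*<T_1<T_2<T$. Choose $\nu_1<1$ close to one, and put $\lambda_1=e^{-T_1}/\nu_1$ and $b_1=\nu_1^{-2}\in(1,3/2)$. By the definition of $T^*$ we can arrange that

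$$\nu_1^2\,U_\iota(q/\lambda_1)\ge U(q)-C. \tag{7}$$

Take $\lambda(0)=1$ and a smooth positive $\nu$ such that:

- $\nu=1$ near $0$;
- $\dot\nu/\nu=\nu^{-2}-1$ near $T_2$, with $\nu(T_2)=\nu_1$;
- $\int_0^{T_2}\nu^{-2}dt=T_2-T_1$.

Then $\lambda=\lambda_1$ near $T_2$. The density at time $T_2$ is $f_1\propto\mu_\iota(q/\lambda_1,p/\nu_1)$, and

$$f_1\le C_1e^{-b_1H},\qquad \mathcal M_{f_1}(v)\ge\mathcal M_\mu(\Theta v),\qquad\Theta=e^{d(T_1-T_*)}>1. \tag{8}$$

### 4.2 Fast time and a priori estimates

After the compression we take $\lambda=1/\nu=\sqrt\gamma$ with $0<\gamma\le1$, and use the time $s$ defined by $dt=\gamma\,ds$. Dropping hats, the density solves

$$\partial_sf+p\cdot\nabla_qf-\nabla V\cdot\nabla_pf=\gamma\nabla_p\cdot(pf+\gamma\nabla_pf). \tag{9}$$

A *control* is a smooth pair $(\gamma,W)$, with $V=U+W$ and $W$ compactly supported, that equals $(1,0)$ near the ends of its time interval. There the frame coincides with the laboratory, so controls can be concatenated smoothly. The choice $(1,0)$ is called *free evolution*.

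Write $f=\mu h$, $\mathsf A=p-\nabla_p$, $F=-\nabla W$ and $\beta=\gamma(1-\gamma)$. Then (9) reads

$$\partial_sh=\mathcal Lh+\mathsf A\cdot(Fh)+\mathcal Bh, \tag{10}$$

where

$$\mathcal L=-p\cdot\nabla_q+\nabla U\cdot\nabla_p-\mathsf A\cdot\nabla_p,\qquad \mathcal Bh=-\beta\,\mathsf A\cdot(ph)+(1-\gamma^2)\,\mathsf A\cdot\nabla_ph .$$

The semigroup $\mathsf P_t=e^{t\mathcal L}$ is that of the free process with the momentum reversed. Denote its kernel by $\mathsf T_t(z,z')$. Appendix A proves the following estimates.

**Lemma 3.**

**(a)** *In (9), let $V_s\ge0$ be smooth and uniformly confining, with $\partial_sV_s\le A(s)+\gamma V_s$ and $A\ge0$. Put $H_s=|p|^2/2+V_s$ and $t=\int_0^s\gamma$. For $0<b\le5$,*
$$\mathbb E_z\exp\big(be^{-11t}H_s(Z_s)\big)\le\exp\Big(bH_0(z)+5d\,t+5\int_0^sA\Big).$$

**(b)** *Let $|W|,|\partial_sW|\le1$ on an interval of length at most two. Let $\Phi=e^{\epsilon H}$ with $0\le\epsilon\le1$, or $\Phi=H^j$. If a solution of (10) satisfies $|h|\le\Phi$ initially, then $|h|\le C\Phi$ throughout.*

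**(c)** *Let $(\partial_s-\mathcal L)u=S$ on $\mathcal Q=(s-t,s+t)\times B(z,1)$, with $t\le1$. Then*
$$|\partial^\alpha u(s,z)|\le C(\langle z\rangle/t)^N\big(\|u\|_{L^1(\mathcal Q)}+\|S\|_{C^n(\mathcal Q)}\big),$$
*where $n$ depends only on $\alpha$ and $d$.*

**(d)** *For all $\alpha,j$ there are $C,N$ such that, for $t\le1$,*
$$|\partial_{z'}^\alpha\mathsf T_t(z,z')|\le C(\langle z\rangle/t)^N\langle z'\rangle^{-j}.$$
*If $E$ is large, $H(z)\le E^3$ and $1/E\le t\le1$, then $\varphi_z=\mathsf T_t(z,\cdot)/\mu$ satisfies*
$$\varphi_z\le E^Ne^{\min(H,E^3)},\qquad|\nabla\varphi_z|\le E^Ne^H .$$

**(e)** *Fix $b>1$ and put $\varpi=\frac12-\frac1m$. Let $E$ be large and $\int e^{bH}f\le e^{2E^2}$. After free evolution for a time between $1/(8E)$ and $E^{-\varpi}$, one has $h\le1$ on $\{H\ge E^3\}$.*

## 5 Rearranging phase space

### 5.1 Pulses that select momenta

Let $\omega$ be a unit vector and $I$ a bounded interval. The *slab exchange* associated with $(\omega,I)$ swaps the two halves of $\{\omega\cdot p\in I\}$ by the translations $\pm\frac12|I|\omega$, and fixes all other momenta. Maps are identified when they agree almost everywhere.

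Appendix B shows that a bounded number of slab exchanges suffices to swap two small sets.

**Lemma 4.** *There are a finite union of polytopes $\Sigma\subset B(0,1)$ of positive volume, and constants $n_d,c,C$, with the following property. For $p_0,u\in\mathbb R^d$ and $0<r\le|u|/2$, put $\Sigma'=p_0+rO\Sigma$, where $O$ is a suitable orthogonal map depending only on $u/|u|$.*

*Then the transposition of $\Sigma'$ and $\Sigma'+u$ by translation is a product of at most $n_d$ slab exchanges. Their intervals have lengths in $[cr,C|u|]$ and lie within distance $|p_0|+C|u|$ of zero.*

Appendix C realizes these maps by potentials. The second estimate below is essential, because it also controls the particles on which the pulse fails.

**Lemma 5.** *For each $n$ there are $C,N$ such that the following holds for large $\Lambda$. Let $1\le a\le R\le\Lambda$. Let $Q_i\subset\{|q|\le\Lambda\}$ be disjoint cubes with sides at least $1/\Lambda$. Let $\pi_i$ be products of at most $n$ slab exchanges, whose intervals lie in $[-R,R]$ and have lengths in $[1/\Lambda,a]$. Put $\Psi(q,p)=(q,\pi_ip)$ for $q\in Q_i$, and $\Psi=\mathrm{id}$ elsewhere.*

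*Then there is a control with $\gamma=1$ and duration $t_0\le1/\Lambda$, with $W$ supported in $\bigcup Q_i$, $0\le W\le1$ and $|\nabla W|\le\Lambda^N$, such that*

$$\int_{|z|\le\Lambda}\mathbb P_z\big(|Z_{t_0}-\Psi z|>1/\Lambda\big)\,dz\le1/\Lambda, \tag{11}$$

*and, for all $z$, $t\le t_0$ and $1\le b\le2$,*

$$\mathbb E_z\,e^{b(1-1/\Lambda)H(Z_t)}\le e^{bH(z)+CRa}. \tag{12}$$

### 5.2 Approach to the target

We consider protocols that consist of the compression, a smooth switch to $U$, and a control. Call a probability density $g$ *attainable* if, for every $b<b_1$, there is a sequence of such protocols whose durations tend to $T_2$ and whose final densities converge weakly to $g$ with $\int e^{bH}f$ bounded. By (3), all these densities have a common upper bound.

We record four properties.

**(i)** *$f_1$ is attainable.* On $[T_2,T_2+\epsilon]$ use $V_t=(1-\phi)\nu(t)^2U_\iota(\cdot/\lambda_1)+\phi U$, where $\phi$ increases smoothly from 0 to 1. By (7) and $b_1<3/2$, we have $\partial_tV_t\le C\dot\phi+V_t$. Apply Lemma 3(a) and let $\epsilon\to0$.

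**(ii)** *The Hamiltonian flow $\phi_s$ of $H$ preserves attainability for $s\ge0$.* Take $W=0$ and let $\int_0^s\gamma\to0$ in (9). Lemma 3(a) bounds the moments.

**(iii)** *Every map $\Psi$ of Lemma 5 preserves attainability.* Let $\Lambda\to\infty$ in (11) and (12), and use that $\Psi$ is continuous almost everywhere.

**(iv)** *Weak limits of attainable densities bounded by a common multiple of $e^{-b_1H}$ are attainable.* In the definition, moments converge by uniform integrability, so a diagonal argument applies.

**Proposition 6.** *For large $E$ let $\Omega=\{H<2E\}$ and $\theta=f_1(\Omega)/\mu(\Omega)$. Then $1\le\theta\le1+e^{-E}$, and some attainable density equals $\theta\mu$ on $\Omega$ and is at most $C_1e^{-b_1H}$ elsewhere.*

*Proof.* The bounds on $\theta$ follow from $f_1(\Omega^c)\le\mu(\Omega^c)=e^{-2E(1+o(1))}$.

Let $\mathcal R$ consist of the restrictions to $\Omega$ of attainable densities that are at most $C_1e^{-b_1H}$ off $\Omega$. By (iv), it is weakly closed. Let $\mathcal G$ be the semigroup of measure-preserving bijections of $\Omega$ that map $\mathcal R$ into itself. It is closed under convergence in measure. We first show that $\mathcal G$ contains every measure-preserving bijection.

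By (iii) and Lemma 4, $\mathcal G$ contains the transpositions of $Q\times\Sigma'$ and $Q\times(\Sigma'+u)$, whenever both sets lie in $\Omega$. Any measurable set can be approximated by finite disjoint unions of small sets $Q\times\Sigma'$. So $\mathcal G$ contains every transposition of two disjoint subsets of $\Omega$ that differ by a momentum translation. Swapping small cubes with their mirror images, we obtain the reversal $\mathsf r(q,p)=(q,-p)$. Together with (ii) and $\phi_{-s}=\mathsf r\phi_s\mathsf r$, this gives $\phi_s\in\mathcal G$ for all real $s$.

Write $z\sim z'$ if $z=z'$, or if there is a volume-preserving local diffeomorphism $\psi$ with $\psi z=z'$ and the following property: for every measurable $A$ in a small neighbourhood of $z$, the transposition of $A$ and $\psi A$ through $\psi$ is in $\mathcal G$. Conjugating one transposition by another shows that $\sim$ is an equivalence relation. It is invariant under the flow, and points with the same position are equivalent.

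If $\phi_sz=(q_1,p_1)$, it follows that $z\sim\phi_{-s}(q_1,p)$ for $p$ near $p_1$. For small $s>0$, the positions of these points fill a neighbourhood of the position of $z$. Hence the classes are open. Since $\Omega$ is connected for large $E$, there is only one class.

Let $A,A'$ be disjoint sets of equal positive measure. Applying $\sim$ to density points, we can transpose a part of $A$ of positive measure with a part of $A'$. A maximal disjoint family of such pairs exhausts both sets. So some element of $\mathcal G$ exchanges $A$ with $A'$ and fixes the rest. Finitely many such exchanges carry any finite partition onto its image under a given measure-preserving bijection. By closure, $\mathcal G$ contains that bijection.

We now use a theorem of Ryff [14], combined with Brown's approximation theorem [15]. On a standard nonatomic finite measure space, let $f,g\ge0$ have equal finite integrals and satisfy $\mathcal M_g\le\mathcal M_f$. Then $g$ lies in the weak closure of the functions $f\circ\psi$, with $\psi$ a measure-preserving bijection.

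It therefore suffices to prove that
$$\Delta=\mathcal M_{f_11_\Omega}-\theta\mathcal M_\mu\ge0\quad\text{on }[0,|\Omega|].$$
The derivative of $\mathcal M_f$ is the decreasing rearrangement $f^*$. Since $f_1\le C\mu^{b_1}$, there is $v_0$, independent of $E$, such that $f_1^*\le\mu^*$ beyond $v_0$. Thus $\Delta$ is nonincreasing on $[v_0,|\Omega|]$, and $\Delta(|\Omega|)=0$. On $(0,v_0]$, for large $E$, (8) gives
$$\mathcal M_{f_11_\Omega}(v)=\mathcal M_{f_1}(v)\ge\mathcal M_\mu(\Theta v)\ge(1+c)\mathcal M_\mu(v).$$
Since $\theta\to1$, the proof is complete. ∎

## 6 Exact arrival

A small constant $\kappa>0$, depending only on $U$, will be fixed in Section 6.1. Put

$$\delta=\delta(E)=e^{-\kappa E/(16d)}.$$

A probability density $f=\mu h$ is *$(E,b)$-prepared* if

$$h\le1+\delta\ \text{ everywhere},\qquad h\ge1-\delta\ \text{ on }\{H\le E\},\qquad\int e^{bH}f\le e^{E^2}. \tag{13}$$

Fix $b_*\in(1,b_1)$. The estimates below are uniform for $b\in[b_*,2]$. We write $\mathcal O(x)$ for a function bounded in modulus by $Cx(E\langle z\rangle)^N$, with $C,N$ independent of $E$.

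### 6.1 Filling the next energy layer

**Proposition 7.** *For large $E$, every $(E,b)$-prepared density can be steered to one satisfying*
$$h\le1+E^N\delta\ \text{ everywhere},\qquad h\ge1-E^N\delta\ \text{ on }\{H\le(1+\kappa/2)E\},$$
*and $\int e^{(b-CE^{-\varpi})H}f\le e^{E^2+CE}$. The control has $\gamma=1$ and duration at most $CE^{-\varpi}$. Moreover $0\le W\le1$, $W$ is supported in $\{|q|\ge cE^{1/m}\}$, and $\mathbb E\int|\nabla W|^2dt\le e^{-cE}$.*

*Proof.* **The control region.** Consider solutions of $\dot q=p$, $\dot p=-\nabla U^\infty(q)$ with energy in $[1/2,2]$. If $q(0)=0$, then $|p(0)|\ge1$. If $p(0)=0$, then $|\nabla U^\infty(q(0))|\ge c$. In both cases neither $q$ nor $p$ vanishes at a fixed small time $s_0\le1$. By compactness there is $c_0>0$ such that every solution has $\min(|q|,|p|)\ge2c_0$ at time $0$ or at time $s_0$. Put $t_1=s_0E^{-\varpi}$ and

$$\mathcal C=\big\{|H-E|\le\kappa E,\ \ |q|\ge c_0E^{1/m},\ \ |p|\ge c_0E^{1/2}\big\}.$$

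**An ideal pulse.** Suppose that

$$h\le1+E^N\delta\ \text{ everywhere},\qquad h\ge1-E^N\delta\ \text{ on }\{H\le(1-\kappa)E\}. \tag{14}$$

Divide phase space into cubic cells of side $\delta$. Let $\hat h$ equal one on the cells that meet $\mathcal C$, and $h$ elsewhere. Among those cells, index by $i$ the ones where the mean $\theta_i$ of $1-h$ exceeds $\delta$. Denote their centres by $(q_i,p_i)$.

Set $u_i=-5\kappa c_0^{-2}p_i$. For small $\kappa$,
$$e^{3\kappa E}\le\rho_i:=\frac{\mu(q_i,p_i+u_i)}{\mu(q_i,p_i)}\le e^{C\kappa E}.$$
Take $\Sigma_i\subset B(p_i,\delta/2)$ from Lemma 4, with $r=\delta/2$ and $u=u_i$. Inside the spatial projection of cell $i$, choose a cube $Q_i$ of volume
$$|Q_i|=\frac{\theta_i\,\delta^{2d}}{\rho_i\,|\Sigma_i|}.$$
At most $E^N\delta^{-d}$ indices share a projection, and each cube occupies a fraction at most $Ce^{-3\kappa E}$ of it. So the cubes can be chosen disjoint, and together they occupy a fraction at most $\delta$ of each projection.

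Let $\Psi$ transpose $Q_i\times\Sigma_i$ with $Q_i\times(\Sigma_i+u_i)$ for every $i$, and write $f\circ\Psi=\mu\tilde h$. By (14), $\tilde h=\rho_i(1+\mathcal O(\delta))$ on the first set and $0\le\tilde h\le1$ on the second. Elsewhere $\tilde h=h$.

Consequently $\tilde h-\hat h$ has mean $\mathcal O(\delta)$ on every cell, its modulus has bounded mean on every cell, and it vanishes for $H>2E$. The gradient bound on $\mathsf T_{t_1}$ gives $\mathsf P_{t_1}(\tilde h-\hat h)=\mathcal O(\delta)$.

**The real pulse.** Apply Lemma 5 with $R=C\sqrt E$, $a=C\kappa\sqrt E$ and $\Lambda=e^{C_2\kappa E}$. Here $C_2$ is large and independent of $\kappa$. Follow the pulse by free evolution for time $t_1$, and call the result $\mu h'$. For $H(z)\le E^3$,

$$h'(z)-\mathsf P_{t_1}\tilde h(z)=\int f(z')\,\mathbb E_{z'}\big[\varphi_z(Z_{t_0})-\varphi_z(\Psi z')\big]dz'.$$

We use $f\le2\mu$ and Lemma 3(d). The region $H(z')>E^4$ contributes less than $\delta$. On the rest, which has volume at most $E^N$, there are two cases.

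- Where $|Z_{t_0}-\Psi z'|\le1/\Lambda$, the bracket is at most $E^N\Lambda^{-1}e^{H(z')+CRa}$ in modulus.
- On the complementary event we apply the Cauchy–Schwarz inequality and (11). Estimate (12) gives $\mathbb E_{z'}\varphi_z(Z_{t_0})^2\le E^Ne^{2H(z')+CRa}$, and $\varphi_z(\Psi z')^2$ obeys the same bound.

These two contributions are at most $E^Ne^{CRa}\Lambda^{-1/2}\le\delta$. The moments are controlled by (12) and Lemma 3(a), so Lemma 3(e) applies. We obtain

$$h'=\mathsf P_{t_1}\hat h+\mathcal O(\delta)\ \text{ on }\{H\le E^3\},\qquad h'\le1\ \text{ elsewhere}. \tag{15}$$

**The cost.** Until it reaches the support of $W$, the process is free, and $e^{H/2-Ct}$ is a supermartingale. On that support $H\ge c_1E$, with $c_1$ independent of $\kappa$. Since $f\le2\mu$,
$$\mathbb E\int|\nabla W|^2dt\le C\Lambda^{2N}e^{-c_1E/2}.$$
The exponent $N$ comes from Lemma 5 and is independent of $\kappa$. We fix $\kappa$ so small that this bound decays exponentially in $E$.

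**Two pulses.** Start from a prepared density. Lemma 3(b) gives $\mathsf P_{t_1}1_{\{H>E\}}\le Ce^{(H-E)/2}$. By (15), condition (14) therefore holds again, and we can repeat the operation. The result $h''$ satisfies the required upper and moment bounds. On $\{H\le2E\}$,

$$1-h''\le\mathsf P_{t_1}\Big(1_{\mathcal C^c}\,\mathsf P_{t_1}1_{\mathcal C^c\cap\{H>E\}}\Big)+\mathcal O(\delta).$$

Up to momentum reversal, the first term is the probability that a free path avoids $\mathcal C$ at times $t_1$ and $2t_1$ and ends with $H>E$.

Measure $q$, $p$ and $t$ in units of $E^{1/m}$, $E^{1/2}$ and $E^{-\varpi}$. The force converges locally uniformly to $-\nabla U^\infty$, the friction is $E^{-\varpi}$, and the noise amplitude is $\sqrt2E^{-(1+\varpi)/2}$.

Let the initial energy be at most $(1+\kappa/2)E$. For large $E$, the event forces the rescaled noise to exceed a fixed positive size. Otherwise a limit of such paths would have energy in $[1,1+\kappa/2]$ and contradict the choice of $c_0$. The probability is thus at most $Ce^{-cE^{1+\varpi}}\le\delta$. ∎

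### 6.2 Reducing the error

At second order, a weak wave produces a diffusion in momentum. Such a diffusion has a definite sign. The cooling term $-\beta\,\mathsf A\cdot p$ in (10) supplies the opposite sign.

**Proposition 8.** *For each integer $J\ge1$ there is $\epsilon_J>0$ with the following property. For large $E$, the density produced by Proposition 7 can be steered to a $\big((1+\epsilon_J)E,\ b-CE^{-\varpi}\big)$-prepared density. The control has duration at most $1/E$ and satisfies*
$$\|W\|_{C^J}+\|1-\gamma\|_{C^J}\le\delta^{1/4}.$$

*Proof.* We work on $0\le s\le\tau=1/E$. Put $k=\delta^{-\epsilon}$ and $M=\delta^{-\epsilon'}$, where $\epsilon'\ll\epsilon$ are chosen at the end. The symbol $\mathcal O_M$ is defined like $\mathcal O$, but allows an additional power of $M$ whose exponent does not depend on $\epsilon'$. The sign $\simeq$ means equality on $\{H\le E^3\}$ up to $\mathcal O(\delta/M)$.

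Let $\chi$ be a smooth cutoff, equal to one on the unit ball and supported in the ball of radius two. The errors made below by inserting $\chi(\cdot/E^2)$ are supported in $\{H\ge2E^3\}$. By Lemma 3(b) with $\Phi=e^{H/2}$, their contribution is $\simeq0$.

**Step 1: a source that cancels the error.** Let $e=\max(h-1,-E^N\delta)$, with $N$ from Proposition 7. Then

$$0\le1+e-h\le1_{\{H>(1+\kappa/2)E\}},\qquad 0\le\int e\,d\mu\le\delta^2. \tag{16}$$

Put $e_0=e-\int e\,d\mu$ and $e_s=\mathsf P_se_0$. By Lemma 3(c), all derivatives of $e_s$ are $\mathcal O(\delta)$ for $s\ge\tau/4$.

Let $\Pi$ denote the Maxwellian average over $p$. We solve
$$\nabla\cdot(e^{-U}u_s)=e^{-U}\,\Pi e_s$$
for a vector field $u_s(q)$ with all derivatives $\mathcal O(\delta)$. Outside a fixed ball, take
$$u_s(q)=-q\int_1^\infty\Pi e_s(rq)\,e^{U(q)-U(rq)}r^{d-1}dr.$$
The bounds follow from $U(rq)-U(q)\ge c(r^m-1)$. After we cut this field off near the ball, the remaining source has fixed compact support and zero integral. The compactly supported Poincaré lemma removes it.

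Choose a bump function $\zeta$ of integral one, supported in $[\tau/4,\tau/2]$, and define
$$S=(\partial_s-\mathcal L)(\zeta\,p\cdot u_s)-\zeta e_s .$$
All derivatives of $S$ are $\mathcal O(\delta)$, and

$$\Pi S=0,\qquad e_\tau+\int_0^\tau\mathsf P_{\tau-s}S\,ds=0. \tag{17}$$

**Step 2: representation by diffusions.** Write $y=\omega\cdot p$, and let $d\omega$ be the uniform probability measure on the sphere. Fourier inversion in polar coordinates gives
$$S\,\chi(p/E^2)=\int g_\omega(s,q,y)\,d\omega,$$
with $g_\omega$ real and all its derivatives, including those in $\omega$, of size $\mathcal O(\delta)$. Let $\bar g_\omega$ be the Gaussian mean of $g_\omega$ in $y$. Since $\Pi S=0$, we have $\int\bar g_\omega\,d\omega=\mathcal O(\delta^2)$. Set

$$j_\omega=e^{y^2/2}\int_y^\infty(g_\omega-\bar g_\omega)\,e^{-y'^2/2}dy',\qquad D_\omega=\frac{M^2y}{1+M^2y^2}\,j_\omega .$$

Then $\mathsf A\cdot(\omega j_\omega)=g_\omega-\bar g_\omega$, and all derivatives of $j_\omega$ are $\mathcal O(\delta)$. Moreover $j_\omega-yD_\omega=j_\omega/(1+M^2y^2)$, and $\int dy/(1+M^2y^2)=\pi/M$. Moving $\mathsf A$ onto the kernel by Lemma 3(d), we deduce from (17) that

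$$e_\tau+\iint\mathsf P_{\tau-s}\,\mathsf A\cdot(\omega yD_\omega)\,d\omega\,ds\simeq0. \tag{18}$$

Choose $\beta_0=\delta ME^N$ so that $|D_\omega|\le\beta_0/2$ for $|q|,|y|\le2E^2$. Let $\beta(s)\ge0$ be a bump supported in $[\tau/8,3\tau/4]$ and equal to $\beta_0$ on $[\tau/4,\tau/2]$. This determines $\gamma$ close to one. Because $d\int\omega y\,d\omega=p$, we may replace $D_\omega$ by $d\,\beta+D_\omega$ in (18), provided we subtract the source $\beta\,\mathsf A\cdot p$.

Partition $[\tau/8,3\tau/4]\times S^{d-1}$ into product cells of diameter $O(M^{-4})$ and measures $w_i$. Choose nodes $(s_i,\omega_i)$ whose times are at least $cM^{-4d}$ apart. Define
$$a_i(q,y)=\chi(q/E^2)\,\chi(y/E^2)\,\sqrt{w_i\big(d\,\beta(s_i)+D_{\omega_i}(s_i,q,y)\big)} .$$
All derivatives of $a_i$ are $\mathcal O_M(\delta^{1/2})$. The integrand has Lipschitz constant $\mathcal O(\delta M^3)$ in $(s,\omega)$, so the Riemann sum gives

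$$e_\tau+\sum_i\mathsf P_{\tau-s_i}\,\mathsf A\cdot(\omega_i\,y\,a_i^2)-\int\beta\,\mathsf P_{\tau-s}(\mathsf A\cdot p)\,ds\simeq0, \tag{19}$$

where $y=\omega_i\cdot p$ in the $i$th term.

**Step 3: the waves.** Write $a_i(q,y)=\int\check a_i(q,\sigma)e^{\mathrm i\sigma y}d\sigma$. Put
$$A_i=\chi(\sigma/\sigma_0)\,\check a_i,\qquad I_i(q,y,\sigma)=\int_{-\infty}^\sigma A_i(q,\sigma')\,e^{\mathrm i\sigma'y}d\sigma' .$$
Then $I_i(q,y,\infty)-a_i=\mathcal O_M(\delta^{1/2})/\sigma_0$. We take $\sigma_0$ to be a fixed power of $M$, high enough that $a_i^2$ may be replaced by $|I_i(q,y,\infty)|^2$ in (19). Our potential is

$$W=-2\sum_i\operatorname{Im}\Big[e^{\mathrm ik\omega_i\cdot q}A_i\big(q,k(s-s_i)\big)\Big].$$

Each pulse lasts $4\sigma_0/k$, which is much less than the separation of the $s_i$.

Define $h^{(1)}$ and $h^{(2)}$, with initial values $0$ and $e_0$, by
$$(\partial_s-\mathcal L)h^{(1)}=F\cdot p,\qquad(\partial_s-\mathcal L)h^{(2)}=\mathsf A\cdot(Fh^{(1)})-\beta\,\mathsf A\cdot p .$$

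Once a time $cM^{-4d}$ has elapsed after a pulse, its contribution to $h^{(1)}$ is $\mathcal O_M(\delta^{1/2}k^{-n})$ for every fixed $n$. This follows by integrating by parts $n$ times in $q$ against the kernel. In particular, $h^{(1)}_\tau$ obeys this bound.

During pulse $i$, with $\sigma=k(s-s_i)$,
$$h^{(1)}=2y\operatorname{Re}\big[e^{\mathrm ik\omega_i\cdot q-\mathrm i\sigma y}I_i\big]+\mathcal O_M(\delta^{1/2}/k).$$
Indeed, $\partial_s+p\cdot\nabla_q$ annihilates the phase, and $\partial_sI_i$ produces the leading part of $F\cdot p$. All other terms are $\mathcal O_M(\delta^{1/2})$ and act for a time $4\sigma_0/k$. Multiplying by $F$ gives

$$Fh^{(1)}=\omega_i\,y\,\partial_s|I_i|^2+2k\,\omega_i\,y\operatorname{Re}\big[e^{2\mathrm ik\omega_i\cdot q-\mathrm i\sigma y}A_iI_i\big]+\mathcal O_M(\delta).$$

Insert this into Duhamel's formula for $h^{(2)}_\tau$ and move $\mathsf A$ onto the kernel. The last term contributes $\mathcal O_M(\delta/k)$. So does the oscillating term, after one integration by parts in $q$. In the first term we replace $\mathsf P_{\tau-s}$ by $\mathsf P_{\tau-s_i}$, with the same error, and integrate in $s$. By (19),
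$$h^{(2)}_\tau\simeq\mathcal O_M(\delta/k).$$

**Step 4: the remainder.** The function $1+h^{(1)}+h^{(2)}$ solves (10) up to the source
$$\mathsf A\cdot(Fh^{(2)})+\mathcal B\big(h^{(1)}+h^{(2)}\big).$$
Apply Lemma 3(c) to $h^{(1)}$ and then to $h^{(2)}$. This shows that the source is $\mathcal O_M(\delta^{3/2}k^{n_0})$, where $n_0$ depends only on $d$. By Lemma 3(b), its effect on the solution has the same size.

We now fix the parameters in order:

- $\epsilon$, so that $\epsilon\max(n_0,J)\le1/8$;
- $n$, so that $n\epsilon\ge1$;
- $\epsilon'$, so small that the finitely many powers of $M$ used above, multiplied by $M$, are at most $k^{1/2}$.

The stated $C^J$ bound then holds, and the solution of (10) that starts from $1+e_0$ ends at a function $\simeq1$.

By (16) and Lemma 3(b), the true solution satisfies, on $\{H\le E^3\}$,
$$-E^N\delta/M-Ce^{(H-(1+\kappa/2)E)/2}\le h_\tau-1\le E^N\delta/M .$$
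The exponential term is at most $C\delta^2$ for $H\le(1+\kappa/4)E$. Lemma 3(a) gives the moment bound. The evolution is free on $[7\tau/8,\tau]$, so Lemma 3(e) covers $\{H\ge E^3\}$. The claim follows with $\epsilon_J=\min(\epsilon'/2,\kappa/4)$. ∎

### 6.3 Proof of Theorem 2

**Initialization.** Fix $b_0\in(b_*,b_1)$ and a large $E$. Let $g$ be the density of Proposition 6. Take protocols that approximate it, and let their final densities evolve freely for time $1/E$.

By Lemma 3(d), the resulting functions $h$ converge uniformly on $\{H\le E^3\}$ to $\mathsf P_{1/E}(g/\mu)$. This function is at most $1+e^{-E}$, and it is at least $1-Ce^{-E/2}$ on $\{H\le E\}$. Also $\int e^{bH}g\le e^{CE}$ for each $b<b_1$. Lemma 3(a) and (e) now show that an $(E,b_0)$-prepared density can be reached in time $T_2+2/E$, for every large $E$.

**Iteration.** Alternate Propositions 7 and 8 with $E_{n+1}=(1+\epsilon_{J_n})E_n$. While $J_n$ is constant, $E_n$ grows geometrically. We can therefore let $J_n\to\infty$ slowly, and take $E_0$ large, so that both propositions always apply and $\sum_nE_n^{-\varpi}$ is as small as we wish.

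The exponents $b$ then stay above $b_*$, and the stages accumulate at a time $T'<T$. By (13), the laws at the ends of the stages converge to $\mu$ in total variation. Put $U_t=U$ on $[T',T]$.

**Regularity.** The pulses of Proposition 7 eventually vanish on any compact set of positions. The controls of Proposition 8 tend to $(1,0)$ in every $C^J$. Hence $U_t(q)$ is smooth across $t=T'$. The function $W$ is bounded, and $\lambda^{\pm1},\nu^{\pm1},\dot\lambda,\ddot\lambda$ are bounded. Since $m>2$, the potential is uniformly confining as stated.

**Costs.** The finitely many operations before the iteration contribute a finite amount to (5), by Section 4.1 and Lemma 3(a).

During the iteration, $h\le C$ outside the pulses of Proposition 7, by Lemma 3(b). Those pulses last at most $\delta(E_n)$. During them (12) gives $\mathbb Ee^H\le e^{2E_n^2}$, hence $\mathbb EH^j\le CE_n^{2j}$. The additional force contributes at most $Ce^{-cE_n}$. Summing over $n$ proves (5).

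In particular, the drift in (1) is almost surely integrable up to $T'$. The process therefore has a finite limit at $T'$, whose law is $\mu$. It remains in equilibrium until $T$. ∎

## 7 Conclusions and outlook

For the traps of Theorem 2 with $m_\iota\ge m_{\rm f}$, and for $T>T^*$, both variational problems of [2] have a nonempty admissible set and a finite value with exact phase-space boundary conditions. For $T<T_*$ the admissible set is empty. When the degrees differ or the leading terms are proportional, the two thresholds agree. In these cases the speed limit comes solely from the rate at which friction contracts phase-space volume. In physical units it is $T_*$ times the Stokes time, which is why the overdamped theory does not detect it.

Several questions are left open:

- We do not decide the endpoint $T=T_*$.
- For equal degrees and non-proportional leading terms, a gap may remain between $T_*$ and $T^*$.
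- The existence proof does not cover harmonic targets. It needs $m>2$ to make the times $E_n^{-\varpi}$ summable.
- We do not prove that the infimum of either cost is attained.

The protocols constructed here use arbitrarily fine spatial structure and large forces in improbable regions. For experiments, the next problem is to find how the attainable accuracy depends on the spatial and temporal resolution of the trap.

## Appendix A. Proof of Lemma 3

**(a)** Let $b(s)=be^{-11t}$. Applying $\partial_s$ plus the generator to $e^{b(s)H_s}$ multiplies it by
$$-11\gamma bH_s+b\,\partial_sV_s-\gamma b|p|^2+\gamma^2\big(bd+b^2|p|^2\big)\le5A+5d\gamma .$$
Itô's formula and Fatou's lemma give the estimate and exclude explosion.

**(b)** Let $0\le\vartheta\le1$ and $f=e^{-\vartheta(H+W)}$. The Hamiltonian part of (9) annihilates $f$. The dissipative part gives
$$\gamma(1-\gamma\vartheta)(d-\vartheta|p|^2)f\le d\,f .$$
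So $e^{(d+1)s}f$ is a positive supersolution. Comparison gives the claim for $\Phi=e^{\epsilon H}$, uniformly in $\epsilon=1-\vartheta$. For $\Phi=H^j$, use $H^j\le C\epsilon^{-j}e^{\epsilon H}$ and take $\epsilon=1/H(z)$ at the point of evaluation.

**(c)** Let $r=t\langle z\rangle^{-m}/4$. Around $(s,q,p)$ use the coordinates
$$(s+r^2\sigma,\ \ q+r^2\sigma p+r^3x,\ \ p+rv).$$
The operator $r^2(\partial_s-\mathcal L)$ becomes $\partial_\sigma+v\cdot\nabla_x-\Delta_v+\mathsf b\cdot\nabla_v$. All derivatives of $\mathsf b$ are bounded on the unit cylinder, uniformly in $z$ and $t$.

Hörmander's interior estimates [16] bound each derivative of a solution at the centre by its $L^1$ norm and finitely many derivatives of the source. The constants depend only on bounds for the coefficients. Scaling back proves (c). The same argument applies to the free Fokker–Planck equation, with either sign of the momentum.

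**(d)** The density $\mathsf T_t(z,\cdot)$ solves such an equation, and (b) gives $\mathsf P_tH^j\le C_jH^j$. Its mass in $B(z',1)$ thus decays faster than any power of $\langle z'\rangle$, and (c) gives the first estimate.

Using only that the total mass is one, (c) also gives $\mathsf T_t(z'',z)\le C(\langle z\rangle/t)^N$ for every $z''$. Detailed balance states that
$$\varphi_z(z')=\mathsf T_t(z,z')/\mu(z')=\mathsf T_t(\mathsf rz',\mathsf rz)/\mu(z).$$
The bounds on $\varphi_z$ follow from these two expressions.

**(e)** By (a) and (c), the density at $z$ is at most
$$C(E\langle z\rangle)^N\exp\Big(2E^2-(b-o(1))\inf_{B(z,1)}H\Big).$$
The infimum is $(1-o(1))H(z)$. So this bound is smaller than $\mu(z)$ when $H(z)\ge E^3$. ∎

## Appendix B. Proof of Lemma 4

Products of slab exchanges are piecewise translations with finitely many polyhedral pieces. They form a group that is invariant under conjugation by similarities.

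**A nontrivial element with bounded support.** Suppose that a nontrivial element $g$ is supported within bounded distance of a subspace $Y\ne\{0\}$. It translates some small ball by a vector $v\ne0$. Choose $\omega$ orthogonal neither to $v$ nor to $Y$. Let $\sigma$ be an exchange in a very thin slab normal to $\omega$, passing through the centre of the ball.

For a point $x$ near the centre that $\sigma$ moves, $\sigma gx=gx\ne g\sigma x$. So the commutator of $g$ and $\sigma$ is nontrivial. Its support lies within bounded distance of both supports, and hence of $Y\cap\omega^\perp$. Starting from one slab exchange and iterating, we obtain a nontrivial $g$ with bounded support.

**The transposition.** Choose a unit vector $\omega$ such that $\omega\cdot p$ has a unique maximum on the closed support of $g$. Cut off a cap $A$ of the support near that point. The cap has positive volume, and we take its diameter smaller than every nonzero translation of $g$. Then $gA\cap A=\emptyset$. After a similarity, the support lies in $B(0,1)$ and $A$ is its intersection with $\{\omega\cdot p>0\}$.

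Let $u=|u|\omega$ with $|u|\ge2$. Let $\sigma$ and $\sigma'$ be the exchanges in direction $\omega$ with intervals $[0,2|u|]$ and $[-|u|/2,3|u|/2]$.

On the support of $g$, the map $\sigma$ agrees with the transposition of $A$ and $A+u$. Therefore $\mathsf c=g\sigma g^{-1}\sigma$ is a 3-cycle on each triple $\{x,gx,x+u\}$ with $x\in A$, and is the identity elsewhere. Likewise $\sigma'\mathsf c\sigma'$ is a 3-cycle on each triple $\{x+u,gx+u,x\}$.

These two cycles generate the alternating group on $\{x,gx,x+u,gx+u\}$. Hence a fixed word in them equals $(x,\,x+u)(gx,\,gx+u)$ for every $x\in A$. Take $\Sigma=A\cup gA$, then rotate, dilate and translate. ∎

## Appendix C. Proof of Lemma 5

We use the parameters
$$\varsigma\approx\Lambda^{-N_1},\qquad\eta=\Lambda^{-3N_1},\qquad\alpha=\eta^3,\qquad L=\alpha^{-3},\qquad\ell=L^{-N_2},$$
choosing first $N_1$ and then $N_2$ large. For each interval $I$ we adjust $\varsigma$ by a factor of at most two so that $|I|/(4\varsigma)$ is an integer.

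### C.1 The conveyor

Write $I=[v_0-\varsigma,v_1+\varsigma]$ and divide it into *pieces* of length $2\varsigma$. Let $B$ be smooth and 1-periodic, supported within $\alpha$ of the integers, with
$$0\le B\le B(0)=\varsigma^2/2,\qquad|B'|\le1/\alpha .$$
Let $\chi_i$ be a cutoff in $Q_i$ that vanishes within $\eta$ of the boundary, equals one beyond $2\eta$, and has gradient at most $C/\eta$.

A *conveyor* is the potential
$$W=\chi_i(q)B(x),\qquad x=\frac1\ell\Big(\omega\cdot q-\int_0^tv\Big),\qquad v(t)=v_0+\frac{\alpha t}\ell,$$
applied until $v=v_1$. It is an accelerating array of thin barriers.

We shall show that it lifts the lowest piece to the top and lowers every other piece by one step. Thus $|I|/(4\varsigma)$ successive conveyors implement the slab exchange. We perform the exchanges of $\pi_i$ in order, in all cubes simultaneously, and add idle periods of length $\ell$ at both ends.

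The total duration is at most $L\ell$, and $|\nabla W|\le C/(\alpha\ell)\le\Lambda^N$. Both $\int\|\nabla W\|_\infty dt$ and $\int\|\partial_tW\|_\infty dt$, the latter including the jumps, are at most $L$.

### C.2 A bound for all paths with small noise

Suppose that $H(z)\le L^2$ and $\sup|w_t|\le\ell^{1/3}$. The second condition fails with probability at most $\exp(-\ell^{-1/4})$. On these paths $|p|\le CL$ and $|q-q_0|\le\ell^{1/2}$, so each path feels at most one cube.

Put $\chi_0=\chi_i(q_0)$. Let $\xi$ collect all changes of momentum other than those due to the force $-\chi_0B'(x)\omega/\ell$. Then $|\xi|\le\ell^{1/4}$. We call quantities of size $O(L^C\ell^{1/4})$ *negligible*.

During one conveyor, put $y=\omega\cdot(p-\xi)-v$ and
$$K=\tfrac12y^2+\chi_0B(x),\qquad G=\operatorname{sgn}(y)\,\big(\sqrt{2K}-\varsigma\big)_+ .$$
The equations of motion are $\ell\dot x=y+\omega\cdot\xi$ and $\ell\dot y=-\alpha-\chi_0B'(x)$. Since $y\ne0$ whenever $2K>\varsigma^2$, the function $G$ is absolutely continuous. Up to terms with negligible time integrals,

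$$\frac d{dt}(K+\alpha x)=0,\qquad \dot G=-\dot v\,\frac{|y|}{\sqrt{2K}}\,1_{\{2K>\varsigma^2\}}. \tag{20}$$

We have $|G-y|\le\varsigma$. By (20), the derivative of $G+v$ lies in $[0,\dot v]$. So one conveyor changes $\omega\cdot p$ by at most $a+3\varsigma$.

If $\omega\cdot p$ starts at distance $D\ge1$ from $I$, more is true. As long as $|y|\ge D/2$,
$$G+\varsigma\operatorname{sgn}y=y+O(\varsigma^2/D),\qquad \frac d{dt}(G+v)=O(\dot v\,\varsigma^2/D^2).$$
By continuity these estimates hold throughout the conveyor. Thus $\omega\cdot p$ changes by $O(a\varsigma^2/D)$, and its square by $O(Ra\varsigma^2)$.

Within one slab exchange, all such conveyors together change $(\omega\cdot p)^2$ by less than one. During each of the others, $\omega\cdot p$ stays within $a+2$ of $I$, where its square varies by at most $CRa$. Changes of the transverse kinetic energy and of $U$ are negligible. Summing over the exchanges gives

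$$\sup_{t\le t_0}H(Z_t)\le H(z)+CRa. \tag{21}$$

### C.3 Typical paths

Start from Lebesgue measure on $\{|z|\le\Lambda\}$. By (3), its image has density at most two at all times. The paths of Section C.2 remain in $\{|z|\le C\Lambda\}$. There are at most $\Lambda^C/\varsigma$ conveyors in total. Besides the paths with large noise, we discard those that:

1. start within $2\eta$ of the boundary of a cube, or have an ideal orbit that passes within $C\varsigma$ of a discontinuity of an exchange;
2. have $B(x)\ne0$ at the start or end of a conveyor, or start a conveyor with $\omega\cdot p$ within $\eta$ of an endpoint of a piece;
3. spend more than a fraction $\sqrt\alpha$ of some conveyor in $\{B(x)\ne0\}\cup\{|(\omega\cdot p-v)^2-\varsigma^2|\le5\alpha\}$.

The set in item 3 has volume at most $\Lambda^C\alpha/\varsigma$ inside $\{|z|\le C\Lambda\}$. By the density bound and Markov's inequality, the discarded measure is at most
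$$\Lambda^C\big(\varsigma+\eta/\varsigma^2+\sqrt\alpha/\varsigma^2\big)\le\frac1{2\Lambda}.$$

A remaining path that starts outside the cubes moves negligibly. Consider one that starts in a cube, so that $\chi_0=1$. If $K\le\varsigma^2/2-2\alpha$ at any time during a conveyor, the first identity in (20) prevents $x$ from reaching an integer, earlier or later. Then $K$ varies by less than $2\alpha$ throughout that conveyor. In particular, a path that starts in the lowest piece stays trapped and ends in the highest piece.

Every other remaining path starts with $K>\varsigma^2/2$, and so has $K>\varsigma^2/2-2\alpha$ throughout. Outside the times in item 3, it satisfies $B(x)=0$ and $2K>\varsigma^2$. By (20), $G+v$ changes by $O(a\sqrt\alpha)=o(\eta)$. Let $P$ be the initial value of $\omega\cdot p$. Up to errors $O(a\sqrt\alpha)$, we find:

| Initial value | Final $G$ | Final $\omega\cdot p$ |
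|---|---|---|
| $P<v_0-\varsigma$ | $P+\varsigma-v_1<0$ | $P$ |
| $v_0+\varsigma<P<v_1+\varsigma$ | $P-\varsigma-v_1<0$ | $P-2\varsigma$ |
| $P>v_1+\varsigma$ | $P-\varsigma-v_1>0$ | $P$ |

The pieces are therefore permuted as claimed. Outside $I$, the accumulated error is $O(a^2\sqrt\alpha/\varsigma)\le\varsigma$. After all the exchanges, $|Z_{t_0}-\Psi z|\le C\varsigma<1/\Lambda$.

### C.4 Smoothing and moments

Mollify $W$ in time. This preserves the bounds of Section C.1. By Girsanov's theorem, the path law changes arbitrarily little in total variation, uniformly in the initial point. Hence (11) holds, and for $H(z)\le L^2$ the bound (21) fails with probability at most $2\exp(-\ell^{-1/4})$.

For such $z$, Lemma 3(a) gives $\mathbb E_ze^{4H(Z_t)}\le e^{CL^2}$. By the Cauchy–Schwarz inequality, the exceptional event contributes less than one to (12).

For $H(z)>L^2$, apply Lemma 3(a) with exponent $b(1-1/(2\Lambda))$. The resulting factor $e^{CL}$ is absorbed because $H(z)/(2\Lambda)\ge CL$. This proves (12). ∎
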